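# Minimax Risk Upper Bounds for a Quantized Maximum Likelihood Estimator Without Shell Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gavish and Ordentlich bounded the error of a quantized maximum likelihood estimator, under an arbitrary norm on $\mathbb R^d$, in terms of a mismatched testing exponent. Their proof divides the candidates into thin shells and controls the shell populations by a probabilistic form of the Erdős–Rogers covering theorem. This paper gives a short proof that uses neither. We attach one weight to each candidate, and bound the total weight of a random cover by computing an expectation. The proof keeps the exact term $d\log(\delta'/\tau)$ in their condition. It also gives an explicit error bound in every dimension and allows doubly exponential diameters. As in the original proof, candidates may lie just outside the parameter set, and we show that the theorem is false without this convention.**

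## I. Introduction

Suppose that a parameter $\theta\in\Theta\subset\mathbb R^d$ is to be estimated from an observation $Y\sim P^\theta$, with the error measured in some norm. An approach going back to Le Cam [1] and Birgé [2] replaces $\Theta$ by a finite $\tau$-cover and lets the data compare its points. The *quantized maximum likelihood estimator* (quantized MLE) selects the point with the largest likelihood.

Gavish and Ordentlich [3] analyzed this estimator through the exponent $E_{HT}(\tau,\delta')$ of the probability that a candidate at distance at least $\delta'$ from $\theta$ beats one at distance at most $\tau$. Their main result [3, Theorem II.5] underlies all their applications. It says that the error exceeds $\delta$ with vanishing probability if the diameter of $\Theta$ is subexponential and

$$\min_{\delta\le\delta'\le\operatorname{diam}(\Theta)}\left[E_{HT}(\tau,\delta')-d\log\frac{\delta'}{\tau}\right]=\Omega(d).\tag{1}$$

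The difficulty is geometric. Their proof needs a $\tau$-cover with only $(\delta'/\tau)^de^{o(d)}$ points in each ball of radius $\delta'$, for many radii at once. The usual bound $(1+2\delta'/\tau)^d$ for a maximal separated set is exponentially too large. They obtain the cover from the random construction of Erdős and Rogers [4], with a failure probability small enough for a union bound over all the shells. Lattices that are well distributed at all large scales were later found by Ordentlich, Regev and Weiss [5, Theorem 1.3], using results on the finite-field Kakeya problem; see also [6]. We know of no other proof of the estimation theorem.

In this paper we avoid counting the points in each shell. Under (1), a bad candidate $c$ beats a good one with probability at most $e^{-\Omega(d)}(\tau/\|c-\theta\|)^d$, so only the sum of these weights matters. The weight has a logarithmic integral and changes little under small shifts of $\theta$. These two facts let us bound the sum for a random cover, uniformly in $\theta$. The argument needs no sequence of radii, no lattice or torus, and no covering theorem.

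The tools are classical. Choosing centers at random and then filling the holes is due to Rogers [7], and controlling multiplicities in a random cover is due to Erdős and Rogers [4]. Bukh, Gao, Liu, Pikhurko and Sun [8] study single-scale multiplicities using a Poisson process and fine nets, and their construction is the closest to ours. Summing weights over a discrete model is familiar from the work of Barron and Cover [9]. Our contribution is to apply the random construction directly to the one weight that the estimation problem requires.

One point in the statement needs care. The proof in [3] takes its candidates from a cover of $\mathbb R^d$, so they need not belong to $\Theta$. The likelihoods and the exponent must therefore refer to these candidates too. We make this convention explicit and prove the theorem for every bounded $\Theta$. Section II-B shows that the statement is false if the exponent involves only points of $\Theta$, and gives a condition under which that version holds as well.

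## II. Problem Setup and General Bounds

Let $\Theta$ be the set of parameters, $\Theta^+\supset\Theta$ the set of permitted candidates, and $\ell:\Theta\times\Theta^+\to\mathbb R_+$ a loss. Each $c\in\Theta^+$ indexes a distribution $P^c$, with density $L_c$ relative to a common measure. The observation $Y$ is arbitrary, and no product structure is assumed. Logarithms are natural.

**Definition II.1** (quantized MLE)**.** *A finite set $\mathcal C\subset\Theta^+$ is a $\tau$-cover of $\Theta$ if every $\theta\in\Theta$ has some $c\in\mathcal C$ with $\ell(\theta,c)\le\tau$. The associated quantized MLE is*

$$\hat\theta(Y)\in\operatorname*{argmax}_{c\in\mathcal C}L_c(Y),$$

*with ties broken arbitrarily.*

Following [3], define the mismatched testing exponent

$$E_{HT}(\tau,\delta')=\inf_{\substack{\theta\in\Theta,\ \theta_n,\theta_f\in\Theta^+\\ \ell(\theta,\theta_n)\le\tau,\ \ell(\theta,\theta_f)\ge\delta'}}-\log P^\theta\big(L_{\theta_f}(Y)\ge L_{\theta_n}(Y)\big),$$

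where $\inf\emptyset=\infty$. It is nondecreasing in $\delta'$. The statistical part of the argument is the same union bound as in [3].

**Proposition II.2.** *For every $\tau$-cover $\mathcal C$, every $\delta>\tau$ and every $\theta\in\Theta$,*

$$P^\theta\big(\ell(\theta,\hat\theta)>\delta\big)\le\sum_{c\in\mathcal C:\ \ell(\theta,c)>\delta}e^{-E_{HT}(\tau,\ell(\theta,c))}.\tag{2}$$

*Proof.* Fix $\theta_n\in\mathcal C$ with $\ell(\theta,\theta_n)\le\tau$. A candidate $c$ can be selected only if $L_c(Y)\ge L_{\theta_n}(Y)$. The probability of this event is at most the corresponding term of (2). □

The general shell bound [3, Theorem II.2] is a regrouping of (2). Indeed, let $\delta=\delta_1<\dots<\delta_k$, where all candidates have loss below $\delta_k$, and suppose that at most $e^{f_i}$ candidates have loss below $\delta_i$. The candidates with loss in $[\delta_i,\delta_{i+1})$ exclude $\theta_n$, so there are fewer than $e^{f_{i+1}}$ of them. Hence (2) is less than $e^{-\gamma}$ whenever $E_{HT}(\tau,\delta_i)\ge f_{i+1}+\log(k-1)+\gamma$ for all $i<k$. We will not need this regrouping.

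### A. Results for norm loss in high dimensions

Let $\Theta\subset\mathbb R^d$ be nonempty and bounded, and let $\ell(\theta,c)=\|\theta-c\|$ for an arbitrary norm. Write $\mathcal B(x,t)$ for the closed ball of radius $t$ about $x$, and $v(t)=t^dv(1)$ for its volume. Given $\tau>0$, set

$$\Theta^+=\{x:\operatorname{dist}(x,\Theta)<\tau\},\qquad D=\max\{\operatorname{diam}(\Theta),2\tau\}.$$

Then

$$\operatorname{Vol}(\Theta^+)\le v(D).\tag{3}$$

To see this, note that $\frac12(\Theta^+-\Theta^+)\subset\mathcal B(0,D)$. The Brunn–Minkowski inequality [10] gives $\operatorname{Vol}(A)\le\operatorname{Vol}(\frac12(A-A))$ for every bounded open set $A$, and (3) follows. This step only serves to keep $D$ small. The proof below also works with $D=\operatorname{diam}(\Theta)+\tau$, for which (3) holds simply because $\Theta^+$ lies in a ball of radius $D$.

For $\tau<\delta\le D$, define the norm clipped to $[\delta,D]$ and a logarithmic factor:

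$$r(x)=\min\{D,\max\{\delta,\|x\|\}\},\qquad \Lambda=d\log\frac{8dD}{\delta}\ \ge\ 2+d\log\frac D\delta.$$

**Lemma II.3.** *There is a $\tau$-cover $\mathcal C\subset\Theta^+$ of $\Theta$ such that*

$$\sum_{c\in\mathcal C}\left(\frac{\tau}{r(c-\theta)}\right)^d\le20\Lambda^2\qquad\text{for all }\theta\in\Theta.\tag{4}$$

*Proof.* Put $M=(\delta/\tau)^d$ and $w(x)=(\delta/r(x))^d\in(0,1]$. We must arrange that $\sum_c w(c-\theta)\le20\Lambda^2M$. Let $\varepsilon=\tau/(d+1)$ and $\rho=\tau-\varepsilon$, so that $v(\delta)/v(\rho)=(1+1/d)^dM\le eM$.

*The cover.* Take a maximal set $F\subset\Theta$ with pairwise distances greater than $\varepsilon$. Every point of $\Theta$ is within $\varepsilon$ of $F$. The balls of radius $\varepsilon/2$ about the points of $F$ are disjoint and lie in a ball of radius $D+\varepsilon/2$, so

$$|F|\le(1+2D/\varepsilon)^d\le(8dD/\tau)^d=Me^{\Lambda}.$$

Let $X$ be a Poisson process of intensity $\Lambda/v(\rho)$ on $\Theta^+$. That is, $X$ consists of $N$ independent uniform points of $\Theta^+$, where $N$ is Poisson with mean $\Lambda\operatorname{Vol}(\Theta^+)/v(\rho)$. Add the points of $F$ that $X$ misses:

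$$H=\{z\in F:X\cap\mathcal B(z,\rho)=\emptyset\},\qquad\mathcal C=X\cup H.$$

Since $\rho+\varepsilon=\tau$, the set $\mathcal C$ is always a $\tau$-cover. Each ball $\mathcal B(z,\rho)$ with $z\in F$ lies in $\Theta^+$, so $\mathbb E|H|=|F|e^{-\Lambda}\le M$.

*Its weight.* If $\|x-x'\|\le\varepsilon$, then $r(x')\le r(x)+\varepsilon\le(1+1/d)r(x)$, and hence $w(x)\le e\,w(x')$. Writing $S(z)=\sum_{x\in X}w(x-z)$, we obtain

$$\sup_{\theta\in\Theta}\sum_{c\in\mathcal C}w(c-\theta)\le|H|+e\max_{z\in F}S(z).\tag{5}$$

To integrate $w(x-z)$, split according to whether $\|x-z\|$ is below $\delta$, between $\delta$ and $D$, or above $D$. By (3),

$$\begin{aligned}\int_{\Theta^+}w(x-z)\,dx&\le v(\delta)+\int_\delta^D(\delta/t)^d\,v'(t)\,dt+(\delta/D)^dv(D)\\&=v(\delta)\left(2+d\log\frac D\delta\right)\le\Lambda v(\delta).\end{aligned}$$

The identity $\mathbb E\,t^N=e^{(t-1)\mathbb EN}$ and the inequality $e^w-1\le2w$ on $[0,1]$ now give

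$$\log\mathbb E\,e^{S(z)}=\frac{\Lambda}{v(\rho)}\int_{\Theta^+}\big(e^{w(x-z)}-1\big)\,dx\le2e\Lambda^2M.$$

By Jensen's inequality, and since $\Lambda\ge2$ and $M\ge1$,

$$\mathbb E\max_{z\in F}S(z)\le\log\sum_{z\in F}\mathbb E\,e^{S(z)}\le\log M+\Lambda+2e\Lambda^2M\le7\Lambda^2M.$$

The right side of (5) therefore has expectation at most $M+7e\Lambda^2M\le20\Lambda^2M$. Fix an outcome for which it is no larger than its expectation. □

**Theorem II.4.** *Let $0<\tau<\delta\le D$, and suppose that*

$$E_{HT}(\tau,\delta')-d\log\frac{\delta'}{\tau}\ge\gamma\qquad\text{for all }\delta'\in[\delta,D].\tag{6}$$

*There is a deterministic $\tau$-cover, which does not depend on the distributions, whose quantized MLE satisfies*

$$\sup_{\theta\in\Theta}P^\theta\big(\|\theta-\hat\theta(Y)\|>\delta\big)\le20\left(d\log\frac{8dD}{\delta}\right)^2e^{-\gamma}.\tag{7}$$

*In particular, if $\gamma=\Omega(d)$ and $D/\delta\le\exp(e^{o(d)})$, the left side is at most $e^{-\Omega(d)}$.*

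*Proof.* Use the cover of Lemma II.3. If $\|c-\theta\|>\delta$, then $r(c-\theta)$ lies in $[\delta,D]$ and is at most $\|c-\theta\|$. By (6) and the monotonicity of $E_{HT}$, the term of (2) indexed by $c$ is at most $e^{-\gamma}(\tau/r(c-\theta))^d$. Sum over $c$ and apply (4). □

This proves [3, Theorem II.5]. The hypotheses compare as follows.

- *Range of radii.* When $\operatorname{diam}(\Theta)\ge2\tau$, the range in (6) is exactly that in (1). For smaller sets it ends at $2\tau$. If $\operatorname{diam}(\Theta)\le\delta$, a constant estimator suffices. Otherwise $D\le\operatorname{diam}(\Theta)+\tau$, which is the radius that the shells of [3] must in general reach to contain the candidates outside $\Theta$.
- *Diameter.* The assumption $\operatorname{diam}(\Theta)=e^{o(d)}$ in [3] is used in units of $\delta$, since that proof takes about $d\log(\operatorname{diam}(\Theta)/\delta)$ shells and requires this number to be $o(d^2)$. Theorem II.4 covers this range, as well as the doubly exponential range invoked in [3, Section III]. It places no restriction on $\delta/\tau$.
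- *Margin.* A linear margin is more than is needed. If $D/\delta$ is polynomial in $d$, then $\gamma=3\log d$ already makes (7) vanish.

### B. Results for candidates inside Θ

This subsection is not needed for Theorem II.4. Let $E^{\rm in}_{HT}$ denote the exponent with $\theta_n$ and $\theta_f$ restricted to $\Theta$, as in the definition printed in [3]. For general $\Theta$, this exponent does not control the estimation error.

**Proposition II.5.** *There are models with $\operatorname{diam}(\Theta)=2$ and fixed $\tau<\delta$ in which $E^{\rm in}_{HT}$ satisfies (1), but every estimator $\hat\theta(Y)\in\mathbb R^d$ has*

$$\sup_{\theta\in\Theta}P^\theta\big(\|\theta-\hat\theta(Y)\|>\delta\big)\ge1-3^{-d}.$$

*Proof.* Take $\Theta=\{-1,0,1\}^d$ with the maximum norm, $\tau=2/5$ and $\delta=9/20$. Let $P^0$ be uniform on $\Theta$, and for $\theta\ne0$ let $P^\theta$ be the point mass at $\theta$.

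Since $\tau<1$, we must have $\theta_n=\theta$. For $\theta_f\neq\theta$, the event $L_{\theta_f}(Y)\ge L_\theta(Y)$ has probability $0$ if $\theta\ne0$, and probability $3^{-d}$ if $\theta=0$. Thus $E^{\rm in}_{HT}(\tau,\delta')$ equals $d\log3$ for $\delta\le\delta'\le1$ and is infinite for $\delta'>1$. The left side of (1) is therefore $d\log(6/5)$.

Suppose that $\|\hat\theta(y)\|\le\delta$ for some $y\ne0$. Then under $\theta=y$ the error is always at least $1-\delta>\delta$. If there is no such $y$, then under $\theta=0$ the error exceeds $\delta$ whenever $Y\ne0$. □

When $\Theta$ has enough volume near each of its points, the same proof as before keeps all the candidates inside it.

**Proposition II.6.** *Let $\rho=d\tau/(d+1)$ and $\kappa\in(0,1]$. Suppose that $\Theta$ is Borel and that $\operatorname{Vol}(\Theta\cap\mathcal B(z,\rho))\ge\kappa v(\rho)$ for all $z\in\Theta$. Then Theorem II.4 holds with $\mathcal C\subset\Theta$, $D=\operatorname{diam}(\Theta)$ and $E_{HT}^{\rm in}$ in place of $E_{HT}$, with the error bound divided by $\kappa$.*

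*Proof.* Take $\Theta^+=\Theta$, for which (3) is immediate, and use intensity $\Lambda/(\kappa v(\rho))$ in Lemma II.3. We still have $\mathbb E|H|\le M$, and the bound on $\log\mathbb Ee^{S(z)}$ is divided by $\kappa$. Nothing else changes. □

So the printed definitions suffice whenever $\kappa=e^{-o(d)}$. This includes Euclidean balls of radius $R$, in the Euclidean norm, with $R/\tau\to\infty$. To check this, assume $R\ge\tau$ and write $z=sq$, where $\|q\|_2=1$ and $0\le s\le R$. Put $a=\rho/(2R)$. Every $u$ in the cap $\{\|u\|_2\le\rho,\ q^Tu\le-a\rho\}$ satisfies

$$\|z+u\|_2^2\le s^2-s\rho^2/R+\rho^2\le R^2.$$

The cap contains a cone of height $\rho/2$ and base radius $\rho\sqrt{1-a^2}$. Since $\mathcal B(0,\rho)$ lies in a cylinder of height $2\rho$ and radius $\rho$, we may take $\kappa=(1-a^2)^{d/2}/(4d)=e^{-o(d)}$.

## III. Gaussian Models

We check on two examples from [3] that the leading constants are preserved. Throughout, the norm is Euclidean, $\Theta=\mathcal B(0,R)$, $\delta=2\tau$ and $\gamma\ge0$. Both models are defined on all of $\mathbb R^d$, so candidates outside $\Theta$ are available. We use the following estimate, which also appears in [3, (6)].

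**Proposition III.1.** *Let $Y\sim\mathcal N(\mu,\sigma^2I)$ and $\|u-\mu\|\le a<b\le\|u'-\mu\|$. Then*

$$\Pr\big(\|Y-u'\|\le\|Y-u\|\big)\le\exp\left(-\frac{(b-a)^2}{8\sigma^2}\right).$$

*Proof.* Translate so that $\mu=0$. The event implies

$$2Y^T(u'-u)\ge\|u'\|^2-\|u\|^2\ge(b-a)\|u'-u\|,$$

and the Gaussian tail bound applies. □

Since $2^{t-1}\ge t$ for $t\ge2$, we also have

$$(d\log2+\beta)(t-1)^2\ge d\log t+\beta\qquad(t\ge2,\ \beta\ge0).\tag{8}$$

### A. Gaussian Location Model

Let $P^\theta=\mathcal N(\theta,\sigma^2I_d)$ and choose $\tau^2=8\sigma^2(d\log2+\gamma)$. Proposition III.1 and (8) give $E_{HT}(\tau,t\tau)\ge d\log t+\gamma$ for $t\ge2$. By Theorem II.4,

$$\sup_{\theta\in\Theta}P^\theta\Big(\|\theta-\hat\theta\|^2>32\sigma^2(d\log2+\gamma)\Big)\le20\Lambda^2e^{-\gamma}.$$

### B. Multi-Reference Alignment

Here $Y_j=T_{k_j}\theta+Z_j$ for $j=1,\dots,m$. The $T_k$ are the $d$ cyclic shifts, the indices $k_j$ are unknown, and the $Z_j$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors. We treat the true indices as fixed. Choose

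$$\tau^2=\frac{8\sigma^2}{m}(d\log2+m\log d+\gamma),$$

take $\mathcal C$ from Lemma II.3, and maximize the likelihood jointly over $c\in\mathcal C$ and $k'\in\{0,\dots,d-1\}^m$.

Some pair $(\theta_n,k)$ has its mean within $\sqrt m\,\tau$ of the true mean. The mean of a competitor $(c,k')$ is at distance $\sqrt m\,s$, where

$$s^2=\frac1m\sum_{j=1}^m\|c-T_{k_j-k'_j}\theta\|^2\ge\|c-\bar\theta_{k'}\|^2,\qquad\bar\theta_{k'}=\frac1m\sum_{j=1}^mT_{k_j-k_j'}\theta\in\Theta.$$

If $\min_i\|\theta-T_ic\|>\delta$, then also $s>\delta$, and so $s\ge r(c-\bar\theta_{k'})$. By Proposition III.1 and (8), this competitor is selected with probability at most

$$e^{-\gamma}d^{-m}\left(\frac{\tau}{r(c-\bar\theta_{k'})}\right)^d.$$

Sum over $c$ using (4), and then over the $d^m$ choices of $k'$. For every $\theta\in\Theta$ and every choice of true shifts, we obtain

$$\Pr\left(\min_i\|\theta-T_i\hat\theta\|^2>\frac{32\sigma^2}{m}\big(d\log2+m\log d+\gamma\big)\right)\le20\Lambda^2e^{-\gamma}.$$

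This is a non-asymptotic form of [3, (9)].

## References

[1] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *The Annals of Statistics*, vol. 1, pp. 38–53, 1973.

[2] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 65, pp. 181–237, 1983.

[3] N. Gavish and O. Ordentlich, "Minimax risk upper bounds based on shell analysis of a quantized maximum likelihood estimator," in *Proc. IEEE International Symposium on Information Theory*, 2023.

[4] P. Erdős and C. A. Rogers, "Covering space with convex bodies," *Acta Arithmetica*, vol. 7, pp. 281–285, 1962.

[5] O. Ordentlich, O. Regev, and B. Weiss, "Bounds on the density of smooth lattice coverings," arXiv:2311.04644, 2023.

[6] B. Lund, "Two-sided linear hashing and quadratic density bounds for smooth lattice coverings," arXiv:2609.20351, 2026.

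[7] C. A. Rogers, "A note on coverings," *Mathematika*, vol. 4, pp. 1–6, 1957.

[8] B. Bukh, J. Gao, X. Liu, O. Pikhurko, and S. Sun, "Covering large-dimensional Euclidean spaces by random translates of a given convex body," arXiv:2510.25685, 2025.

[9] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, vol. 37, no. 4, pp. 1034–1054, 1991.

[10] R. J. Gardner, "The Brunn–Minkowski inequality," *Bulletin of the American Mathematical Society*, vol. 39, no. 3, pp. 355–405, 2002.
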